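# Hard Routing with EM: An Implicit Bias Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

When a Mixture of Experts (MoE) is fitted to a finite sample, its router can diverge and become a hard partition. Many routers induce that partition, and the limiting likelihood does not distinguish them. We determine which ones Expectation Maximization (EM) selects. For jointly trained experts and nondegenerate data, a hardening router moves along a ray at constant speed, up to exponentially small error. The smallest margins of its velocity either equal the experts' log-likelihood ratios or are pooled at a common value under an explicit sign condition. The description is exact, since every velocity of this form is attained. The nondegeneracy conditions hold for almost every sample for two or three linear experts with enough samples each, and for more experts under a rank condition. In these cases EM never selects the maximum-margin direction.

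## 1 Introduction

Fruytier, Mokhtari and Sanghavi [FMS24] interpret EM for MoE as unit-step mirror descent. In their experiments, EM is faster than gradient descent (GD) and also returns a different predictor. Mirror descent methods are known to favor particular solutions when the loss leaves a choice. It is therefore natural to ask which solutions EM favors.

Such a choice arises when the router hardens, so that each sample is sent to one expert with probability tending to one. The experts are then determined by the partition. The boundaries between them may lie anywhere in the gaps between samples, and their position affects predictions on new inputs.

Existing theory suggests that the boundaries maximize a margin in some norm. We show that EM follows another rule. Call the log-likelihood ratio between a sample's own expert and a competing expert its *cost*. In the simplest outcome, with two experts in dimension $d$, the $d$ samples nearest the boundary lie at distances proportional to their costs.

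**Main Contributions:**

1) Theorem 4.1 shows that a hardening EM router satisfies $w^t=tv+\xi+O(e^{-\sigma t})$. The velocity $v$ belongs to an explicit finite set of *balanced* routers. The theorem allows any number of experts and costs of either sign.

2) Theorem 4.2 shows that every balanced router is attained. It also gives a sign criterion under which one attracts an open set of initializations.

3) Theorem 5.1 verifies the assumptions for linear experts and shows that $v$ is almost never a maximum-margin direction. With positive costs, GD does select that direction (Proposition 4.4). Its residual routing probability is $\Omega(1/t)$, whereas that of EM decays exponentially.

### 1.1 Related Work

EM was applied to MoE in [JJ94] and analyzed locally in [JX95]. Its equivalence with mirror descent for exponential families is due to [KKS21], and [FMS24] extends that view to MoE. The guarantees of [JX95, FMS24] concern finite parameters. More recently, [CVD26] proved global convergence of the population loss under gradient EM for overparameterized, Gaussian-gated linear experts. These works do not identify the direction of a diverging router.

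On separable classification data, GD converges in direction to the maximum-margin classifier [SHN+18]. The closest result for mirror maps is [PDF24], where mirror flow maximizes a margin determined by the shape of the map at infinity. That theorem requires the gradient of the mirror map to diverge, but the router's mirror map has bounded gradient. Natural gradient flow is known to interpolate the labels at linear speed when parameters outnumber samples [KMH21]. In that regime the margins evolve independently. We allow arbitrarily many samples, and the main difficulty is to show that the set of samples controlling the router eventually stops changing.

Our proofs use a classical bound for weighted least squares [BT90], the Poincaré–Perron argument for perturbed recurrences, and the Lyapunov–Perron construction. We obtain linear rates from an error bound in the manner of [LT93].

## 2 Mixture of Experts

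**Model:** Fix samples $(x_i,y_i)$, $i\in[n]$, whose inputs span $\mathbb R^d$. A router is an element of $W=\{(w_1,\dots,w_k)\in\mathbb R^{d\times k}:\sum_jw_j=0\}$. It sends sample $i$ to expert $j$ with probability
$$\pi_{ij}(w)=\frac{e^{x_i^\top w_j}}{\sum_l e^{x_i^\top w_l}}.$$
Expert $j$ gives this sample likelihood $f_{ij}(\beta)>0$. For *linear experts*, $f_{ij}\propto\exp\{-(y_i-x_i^\top\beta_j)^2/2\}$. The model *SymMoLinE* of [FMS24] has $k=2$ and $\beta_2=-\beta_1$. For *fixed experts*, the $f_{ij}$ are constants.

**Maximum Likelihood Loss:** The objective is $\mathcal L(w,\beta)=-\sum_i\log\sum_j\pi_{ij}(w)f_{ij}(\beta)$.

**Margins and Costs:** Fix a partition $z\in[k]^n$. For each pair $p=(i,j)$ with $j\ne z_i$, set
$$a_p=x_i(e_{z_i}-e_j)^\top,\qquad s_p(\beta)=\log\frac{f_{iz_i}(\beta)}{f_{ij}(\beta)}.$$
The $a_p$ span $W$. The *margins* of $w$ are the numbers $\langle a_p,w\rangle$, and $w$ *separates* $z$ if all are positive. A trajectory *hardens to* $z$ if its residual routing probability $N^t=\sum_p\pi_p(w^t)$ tends to zero.

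## 3 EM for Mixtures of Experts

The E-step computes responsibilities $q_{ij}\propto\pi_{ij}f_{ij}$. The expert update $\beta^+=B(q)$ maximizes $\sum q_{ij}\log f_{ij}(\beta)$. The router update $w^+$ is the unique maximizer of $\sum q_{ij}\log\pi_{ij}(w)$. Equivalently,
$$\nabla A(w^+)=\nabla A(w)-\nabla_w\mathcal L(w,\beta),\qquad A(w)=\sum_i\log\sum_je^{x_i^\top w_j}.$$
In terms of pairs, the optimality condition is
$$\sum_p(\pi_p^+-q_p)\,a_p=0,\tag{1}$$
where
$$\pi_p=\pi_{iz_i}e^{-\langle a_p,w\rangle},\qquad q_p=q_{iz_i}e^{-\langle a_p,w\rangle-s_p(\beta)}.\tag{2}$$

Each router step is thus a regression on adjusted costs.

**Lemma 3.1.** *Let $\tilde s_p=s_p(\beta)+\log(\pi^+_{iz_i}/q_{iz_i})$. For some weights $m_p>0$,*
$$w^+-w=\arg\min_{v\in W}\sum_pm_p(\langle a_p,v\rangle-\tilde s_p)^2.$$
*In particular, $\|w^+-w\|\le C\|\tilde s\|$, where $C$ depends only on the inputs and $z$.*

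*Proof.* By (2), $\log q_p-\log\pi_p^+=\langle a_p,w^+-w\rangle-\tilde s_p$. By the mean value theorem, $q_p-\pi_p^+$ is a positive multiple of this quantity, so (1) is the normal equation. By Cramer's rule and Cauchy–Binet, a weighted least-squares solution is a convex combination of the exact interpolants on the finitely many bases among the $a_p$ [BT90]. This gives the bound. ∎

## 4 Main Result

Let $\beta^\circ$ be the experts fitted to the hard assignment $z$, and write $s_p=s_p(\beta^\circ)$. We use three assumptions.

- **$A_1$.** Some router separates $z$. The map $B$ is single-valued and Lipschitz near the hard assignment, and each $\log f_{ij}$ is Lipschitz near $\beta^\circ$.
- **$A_2$.** If $v$ separates $z$, $\sum_pc_pa_p=0$, and $c$ sums to zero over every set $\{p:\langle a_p,v\rangle=\gamma\}$, then $c=0$.
- **$A_3$.** The costs $s_p$ are linearly independent over the countable field $K$ generated by the entries of the inputs.

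The last two exclude numerical coincidences. Section 5 shows that they hold almost everywhere for linear experts.

**Levels.** Let $v$ separate $z$, and put $V_0=\{0\}$. While $V_{r-1}\neq W$, let $\gamma_r$ be the smallest margin of $v$ among pairs with $a_p\notin V_{r-1}$. Let $T_r$ be the set of such pairs attaining it, and put $V_r=V_{r-1}+\operatorname{span}\{a_p:p\in T_r\}$.

**Balanced routers.** We call $v$ *balanced* if each level $T_r$ has one of two types.

- **Interpolating:** $T_r=\{p\}$ and $\gamma_r=s_p$.
- **Pooled:** the space $\{c\in\mathbb R^{T_r}:\sum c_pa_p\in V_{r-1}\}$ is a line, spanned by a vector $c$ with
$$\sum_pc_p\ne0,\qquad c_p(s_p-\gamma_r)>0\quad\text{for all }p\in T_r.$$

The first level is always interpolating, because $\sum c_pa_p=0$ would give $\gamma_1\sum c_p=0$. The sets $T_r$ determine the values $\gamma_r$ successively, so there are finitely many balanced routers.

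**Theorem 4.1 (Implicit bias of EM).** *Assume $A_1$–$A_3$. If EM hardens to $z$, then there are a balanced router $v$, a vector $\xi\in W$ and $\sigma>0$ such that*
$$w^t=tv+\xi+O(e^{-\sigma t}),\qquad\beta^t=\beta^\circ+O(e^{-\sigma t}).$$
*In particular, $N^t=\Theta(e^{-\gamma_1t})$, where $\gamma_1$ is the cost of the pair with the smallest margin.*

*Proof sketch.* We identify the levels one at a time, working modulo the span of those already found. Let $\alpha$ be the liminf of the smallest remaining margin divided by $t$, and set $u_p=e^{\alpha t-\langle a_p,w^t\rangle}$. The function
$$G(u)=\sum_p(e^{\alpha-s_p}-1)u_p$$
increases along EM up to exponentially small errors, whichever pairs are currently active. It plays the role of the likelihood at this level. An error bound then forces $u$ to converge to a nonzero vector, whose support is the next level. The proof is in Appendix A.1.

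### 4.1 Convergence Guarantees

Define the *index* of a balanced router as the sum, over its pooled levels, of
$$\#\{p:c_p<0\}-\mathbf 1\Big\{\sum_pc_p<0\Big\}.$$
A router whose levels all interpolate has index zero.

**Theorem 4.2 (Converse).** *Assume $A_1$, and let $v$ be balanced. Some EM trajectory hardens to $z$ with $w^t=tv+O(1)$. If $v$ has index zero, this holds for a nonempty open set of initializations.*

The proof, in Appendix A.2, shows that the index counts the expanding directions of EM linearized along the ray. Together, the two theorems say that under $A_1$–$A_3$, EM can harden to $z$ if and only if $z$ has a balanced router.

The next result gives conditions for hardening that do not mention the limit.

**Proposition 4.3 (Occurrence of hardening).**

1) *Assume $A_1$ and $s_p>0$ for all $p$. Once $\sum_pq_p^t$ is sufficiently small, EM hardens to $z$.*

2) *Consider linear experts with $y_i=\tau x_i^\top\beta^*_{z_i}+\epsilon_i$, for fixed inputs and noise. Suppose $z$ is separable, each cell spans $\mathbb R^d$, and $x_i^\top(\beta^*_{z_i}-\beta_j^*)\ne0$ for all $j\neq z_i$. There is $\rho>0$ such that, for each $w^0$ and all sufficiently large $\tau$, EM hardens to $z$ whenever $\|\beta^0-\tau\beta^*\|\le\rho\tau$.*

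3) *Let $k=2$, with linear, SymMoLinE or fixed experts. For almost all inputs, every trajectory with unbounded $w^t$ hardens, unless $\liminf_t|\log(f_{i1}/f_{i2})(\beta^t)|=0$ for some $i$.*

For comparison, the argument of [SHN+18] adapts to GD as follows. Both propositions are proved in Appendix A.3.

**Proposition 4.4 (Gradient descent).** *Suppose GD on $\mathcal L$ with a constant step size hardens to $z$, and $s_p(\beta^t)\to s_p>0$ for all $p$. Let $\hat w$ minimize $\|w\|$ subject to all margins being at least one. Then $w^t=\hat w\log t+O(\sqrt{\log t})$ and $N^t=\Omega(1/t)$.*

### 4.2 Discussion of Main Result

First, the two algorithms use the experts differently. For GD, positive costs act as sample weights and disappear from the limiting direction. For EM, they set the margins. Consequently, no margin-maximization rule depending only on the inputs and the partition describes EM. Section 6 gives an explicit example.

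Second, EM can remember its initialization. One partition may have several attracting balanced routers, all with the same limiting likelihood.

Third, the results are asymptotic in $t$ for a fixed sample, and they do not compare test errors. They do not cover routers that harden only partially. We also do not prove that routers of positive index have basins of measure zero.

## 5 Special Case of Linear Experts and SymMoLinE

Call a separable partition *full rank* if every router separating it has affinely independent columns. This is automatic for $k=2$. It is also automatic for $k=3$ with nonempty cells, since the middle of three collinear columns never wins. For $k\le d+1$, it holds almost surely for all large $n$ when a router with affinely independent columns partitions independent standard Gaussian inputs (Appendix B).

**Theorem 5.1.** *Let $d\ge2$. For Lebesgue-almost every sample, $A_1$–$A_3$ hold*

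1) *for SymMoLinE, at every separable partition;*
2) *for $k$ linear experts, at every full-rank partition with at least $d+1$ samples per cell.*

*At these partitions, no balanced router is parallel to the maximum-margin router $\hat w$.*

For $k=2$, identify a router with $w_1-w_2\in\mathbb R^d$, so that its margins are $\pm x_i^\top w$.

**Corollary 5.2.** *Let $k=2$ in Theorem 5.1, and suppose EM hardens to one of the partitions listed there, with velocity $v$. Order the samples by distance from the hyperplane $v^\perp$. One of the following holds.*

- *The nearest $d$ samples satisfy $|x_i^\top v|=s_i$.*
- *For some $1\le r<d$, the nearest $r$ samples satisfy this equation, and the next $d+1-r$ are equidistant from the hyperplane.*

*Proof.* Almost surely, any $d$ inputs are independent. After $r<d$ interpolating levels, $V_r$ therefore contains no other input. A set whose relations modulo $V_r$ form a line has $d+1-r$ elements and completes the span. Apply Theorem 4.1. ∎

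The symmetric logistic model of [FMS24] is not covered by Theorem 4.1. Its costs are $\pm x_i^\top\beta^\circ$, so $A_3$ fails when $n>d$.

## 6 Example

Take two fixed experts and three samples in the plane, with signed inputs
$$a_1=(1,0),\qquad a_2=(2,1),\qquad a_3=(4,-1).$$
Let $s_1=1$ and $s_2,s_3>1$, with the three costs rationally independent. The only relation is $6a_1-a_2-a_3=0$. Its coefficients have nonzero sum, so $A_2$ holds. The maximum-margin router is $(1,0)$.

If sample 2 or 3 formed the first level, the relation would force sample 1 to form the second. This is impossible because its cost is smaller. Hence $v=(1,b)$, with remaining margins $2+b$ and $4-b$, and the complete list is as follows.

| Costs | Balanced routers of index 0 | Index 1 |
|---|---|---|
| $s_2<3<s_3$ | $(1,s_2-2)$ | none |
| $s_3<3<s_2$ | $(1,4-s_3)$ | none |
| $s_2,s_3>3$ | $(1,1)$, pooled | none |
| $s_2,s_3<3$ | $(1,s_2-2)$ and $(1,4-s_3)$ | $(1,1)$, pooled |

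If instead $s_3<0$ and $1<s_2<3$, the router $(1,s_2-2)$ is still balanced with index zero. From an open set of initializations, EM then assigns sample 3 permanently to its worse expert, although the router $(1,5)$ sends every sample to its better one.

## 7 Conclusion

For nondegenerate data, the velocities of a hardening EM router are exactly the balanced routers. They depend on the experts' likelihood ratios as well as on the geometry of the inputs. Partial hardening and the effect of this bias on prediction error remain open.

## References

- [BT90] A. Ben-Tal and M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.*, 1990.
- [CVD26] A. Candocia, A. Varma and M. Davenport. Provably learning mixtures of linear experts. arXiv:2611.05184.
- [FMS24] Q. Fruytier, A. Mokhtari and S. Sanghavi. Learning mixtures of experts with EM: A mirror descent perspective. arXiv:2411.06056.
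- [GP74] V. Guillemin and A. Pollack. *Differential Topology*. Prentice-Hall, 1974.
- [JJ94] M. Jordan and R. Jacobs. Hierarchical mixtures of experts and the EM algorithm. *Neural Computation*, 1994.
- [JX95] M. Jordan and L. Xu. Convergence results for the EM approach to mixtures of experts architectures. *Neural Networks*, 1995.
- [KKS21] F. Kunstner, R. Kumar and M. Schmidt. Homeomorphic-invariance of EM. *AISTATS*, 2021.
- [KMH21] A. Kerekes, A. Mészáros and F. Huszár. Depth without the magic: Inductive bias of natural gradient descent. arXiv:2111.11542.
- [LT93] Z.-Q. Luo and P. Tseng. Error bounds and convergence analysis of feasible descent methods. *Ann. Oper. Res.*, 1993.
- [PDF24] S. Pesme, R.-A. Dragomir and N. Flammarion. Implicit bias of mirror flow on separable data. *NeurIPS*, 2024.
- [SHN+18] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.

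---

# Appendix

**Notations.** A superscript $+$ denotes the next iterate. The symbol $\varepsilon_t$ denotes any sequence that is $O(e^{-\sigma t})$ for some $\sigma>0$, and may change between occurrences. Constants do not depend on $t$. We write $a\asymp b$ when $a/b$ is bounded above and below by positive constants.

## A The Implicit Bias of EM for General MoE

**Lemma A.1.** *Under $A_2$, there is $\delta>0$ with the following property. If $w$ separates $z$ and has smallest margin $M$, then the $a_p$ with $\langle a_p,w\rangle\le(1+\delta)M$ are independent.*

*Proof.* Let $S$ index a dependent family, with relation $c\neq0$. The set
$$\{(\langle a_p,v\rangle)_{p\in S}:\text{all margins of }v\text{ are at least }1\}$$
is a linear image of a polyhedron, hence closed. It omits the all-ones vector, since otherwise $\sum c_p=\langle\sum c_pa_p,v\rangle=0$, contradicting $A_2$. Choose $\delta$ below its sup-norm distance from that vector for each of the finitely many $S$, and take $v=w/M$. ∎

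**Lemma A.2.** *Suppose $T_1,\dots,T_r$ are interpolating or pooled. Fix $p_l\in T_l$ in each pooled level. The interpolating $a_p$, together with the differences $a_p-a_{p_l}$ for $p\in T_l\setminus\{p_l\}$ in pooled levels, form a basis of $V_r$.*

*Proof.* In a pooled level, $(\sum c_p)a_{p_l}+\sum c_p(a_p-a_{p_l})\in V_{l-1}$ and $\sum c_p\ne0$. Thus the $|T_l|-1$ differences span $V_l/V_{l-1}$, which has that dimension. Induct on $l$. ∎

### A.1 Proof of Theorem 4.1

**Part a): Margins grow linearly.** Pairing (1) with a separating router gives $\sum_pq_p^t\asymp N^{t+1}\to0$. Hence $\beta^t\to\beta^\circ$, and the router steps are bounded by Lemma 3.1.

In this part, put $u_p=e^{-\langle a_p,w^t\rangle}$ and $U=\sum u_p$. Equations (1) and (2) give
$$\sum_p(u_p^+-e^{-s_p}u_p)a_p=o(U).$$
Pairs outside the independent set of Lemma A.1 have $u_p,u_p^+=o(U)$. Therefore $u_p^+=e^{-s_p}u_p+o(U)$ for every $p$.

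By $A_3$, no cost vanishes. Split $U=U_1+U_2$, where $U_1$ collects the negative costs and $U_2$ the positive ones. For some $c_0\in(0,1/2)$,
$$U_1^+\ge(1+2c_0)U_1-o(U),\qquad U_2^+\le(1-2c_0)U_2+o(U).$$
If $U_1\ge U_2$ at a sufficiently late time, this inequality persists and $U_1$ grows geometrically, contradicting $U\to0$. So eventually $U_1<U_2$ and $U_2^+\le(1-c_0)U_2$.

It follows that $N^t=\varepsilon_t$, $\beta^t=\beta^\circ+\varepsilon_t$, and
$$\log\pi_p^t=-\langle a_p,w^t\rangle+\varepsilon_t,\qquad\log q_p^t=-\langle a_p,w^t\rangle-s_p+\varepsilon_t.\tag{3}$$
The set $\mathcal V$ of limit points of $w^t/t$ is nonempty and compact, and all its elements separate $z$.

**Part b): The induction.** Suppose all $v\in\mathcal V$ share their first $r\ge0$ levels, each interpolating or pooled, and
$$\langle a_p,w^t\rangle=\gamma_lt+\text{const}+\varepsilon_t\qquad(p\in T_l,\ l\le r).\tag{4}$$
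If $V:=V_r=W$, the theorem follows. Otherwise we construct the next level.

Let $I=\{p:a_p\notin V\}$. For $p\in I$, define
$$\alpha=\liminf_t\min_{p'\in I}\frac{\langle a_{p'},w^t\rangle}t,\qquad u_p=e^{\alpha t-\langle a_p,w^t\rangle},\qquad\lambda_p=e^{\alpha-s_p},$$
and let $U=\sum_{p\in I}u_p$. By the definition of $\alpha$,
$$U\le e^{o(t)},\quad\text{and }U\text{ is not exponentially small.}\tag{5}$$

Call $S\subseteq I$ *tied* if some $v\in\mathcal V$ has margin $\alpha$ throughout $S$. If $S$ is not tied, compactness gives $\liminf_t\max_{p\in S}\langle a_p,w^t\rangle/t>\alpha$. Hence, for some $\delta>0$, the set
$$S_t=\{p\in I:\langle a_p,w^t\rangle\le(\alpha+\delta)t\}$$
is tied for all large $t$.

Let $S$ be tied at $v$, and put $R(S)=\{c\in\mathbb R^S:\sum c_pa_p\in V\}$. We claim that $c\mapsto\sum c_p$ is injective on $R(S)$. Its kernel is defined over $K$, so it suffices to consider $c\in K^S$ in that kernel. Then $f=\sum c_pa_p$ satisfies $\langle f,v\rangle=0$.

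Expand $f$ in the basis of Lemma A.2, with coefficients in $K$. The differences are orthogonal to $v$, so $\langle f,v\rangle$ is a $K$-linear combination of the interpolated costs. By $A_3$, its coefficients vanish. Thus $f$ is a combination of differences within pooled levels. Subtracting that combination from $\sum c_pa_p$ gives a relation with zero sum at each margin value of $v$. Since $S$ is disjoint from the earlier levels, $A_2$ gives $c=0$.

So either $R(S)=\{0\}$, or $R(S)$ is spanned by a unique $c\in K^S$ with $\sum c_p=1$. In the second case, $\alpha=\langle\sum c_pa_p,v\rangle$ is a $K$-linear combination of earlier costs. By $A_3$,
$$\lambda_p\ne1\quad\text{for all }p\in I.\tag{6}$$
In that case, (4) also gives a constant $L_c$ such that
$$\sum_pc_p\log u_p=L_c+\varepsilon_t.\tag{7}$$

Let $c^t$ be this normalized relation for $S_t$, extended by zero, and let $c^t=0$ if there is none. It takes finitely many values. Reduce (1) modulo $V$, multiply by $e^{\alpha(t+1)}$, and use (3) and (5). Pairs outside $S_t$ have $u_p,u_p^+=\varepsilon_t$. We obtain
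$$u_p^+=\lambda_pu_p+\kappa_tc_p^t+\varepsilon_t\quad(p\in I),\qquad|\kappa_t|\le CU+\varepsilon_t.\tag{8}$$

**Part c): Interpolating levels.** Consider a sequence satisfying $u_p^+=\lambda_pu_p+\varepsilon_t$ and $u_p\le e^{o(t)}$. If $\lambda_p<1$, solving forward shows that it is exponentially small. If $\lambda_p>1$, solving backward gives the same conclusion. If $\lambda_p=1$, it converges exponentially.

Suppose $c^t=0$ eventually. By (5), some $p$ has $\lambda_p=1$ and a positive limit. By $A_3$, it is the only pair with $\lambda_p=1$, so all other coordinates are exponentially small. Thus $T_{r+1}=\{p\}$ is interpolating for every $v\in\mathcal V$, and (4) extends.

From now on, suppose $c^t\ne0$ infinitely often. Then (6) holds.

**Part d): A monotone quantity.** Put
$$h_p=\log(u_p/u_p^+),\qquad D_t=\sum_{p\in I}u_ph_p^2,\qquad G(u)=\sum_{p\in I}(\lambda_p-1)u_p.$$
The $h_p$ are bounded. Direct expansion gives
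$$G(u^+)-G(u)=\sum_pu_p\Big[\lambda_p(e^{-h_p}-1+h_p)+1-(1+h_p)e^{-h_p}\Big]+\sum_ph_p(u_p^+-\lambda_pu_p).$$
The first sum is at least $c_0D_t$ for some $c_0>0$. By (8), the second is $\kappa_t\sum c_p^th_p+\varepsilon_t$, which is $\varepsilon_t$ by (7) and (5).

Fix $\omega_t=e^{-\sigma t}$ that eventually dominates this error and those in (7) and (8). Then $\tilde G_t=G(u^t)-\sum_{\tau\ge t}\omega_\tau$ satisfies
$$\tilde G_{t+1}-\tilde G_t\ge c_0D_t.\tag{9}$$

**Part e): An error bound.** Consider a normalized relation $c$ for which $c_p/(1-\lambda_p)$ has constant sign on its support. Define $u^c\ge0$ by
$$u^c_p=\frac{\kappa_cc_p}{1-\lambda_p},\qquad\sum_{p:\,c_p\neq0}c_p\log u_p^c=L_c.$$
These conditions determine $\kappa_c$, since $\sum c_p=1$. There are finitely many such points.

*Claim.* There is $\theta>0$ such that, for large $t$, the inequalities $U\ge\omega_t/\theta$ and $D_t\le\theta^2U$ imply that $u^c$ is defined for $c=c^t$, that $U\asymp1$, and that
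$$\|u-u^c\|\le C(\sqrt{D_t}+\omega_t).\tag{10}$$

To prove this, put $E=\sqrt{UD_t}+\omega_t\le2\theta U$. Since $\|u^+-u\|\le C\sqrt{UD_t}$, equations (6) and (8) give
$$u_p=\frac{\kappa_tc_p}{1-\lambda_p}+O(E).$$
For small $\theta$, it follows that $c\ne0$ and $|\kappa_t|\asymp U$. On the support of $c$, the main term dominates and must be positive. Substituting in (7) gives $\log|\kappa_t|=\log|\kappa_c|+O(E/U+\omega_t)$. This proves the claim.

**Part f): Pooled levels.** If $\tilde G_t\to\infty$, then $U\to\infty$. The claim forces $D_t>\theta^2U\ge\tilde G_t/C$, so (9) gives exponential growth. This contradicts (5). Hence $\tilde G_t$ converges and $D_t\to0$.

At each large time, either $U\le\omega_t/\theta+D_t/\theta^2$ or (10) holds. So $u$ approaches the finite set consisting of $0$ and the points $u^c$. Its increments tend to zero, and therefore it converges to one of them.

Put $g_t=\lim\tilde G-\tilde G_t\geq0$. We show that in both cases
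$$g_t\le CD_t+\varepsilon_t.\tag{11}$$
If $u\to0$, then eventually $U\le\omega_t/\theta+D_t/\theta^2$, and (11) follows from $|G|\le CU$.

If $u\to u^c$, then the support $T$ of $c$ eventually lies in $S_t$, so $c^t=c$. By the observation in Part c), $u_p=\varepsilon_t$ for $p\notin T$. Consequently,
$$G(u^c)-G(u)=\kappa_c\sum_{p\in T}c_p\Big(\frac{u_p}{u_p^c}-1\Big)+\varepsilon_t=\kappa_c\sum_{p\in T}c_p\log\frac{u_p}{u_p^c}+O(\|u-u^c\|^2)+\varepsilon_t.$$
Now (7) and (10) give (11).

Combining (9) and (11), with $C>c_0$, yields $g_{t+1}\le(1-c_0/C)g_t+\varepsilon_t$. Thus $g_t$ and $D_t$ are exponentially small. If $u\to0$, then $U$ is too, contradicting (5). Hence $u=u^c+\varepsilon_t$.

Every $v\in\mathcal V$ therefore has next level $T$, with margin $\alpha$, and (4) extends. The relation $\kappa_cc$ has entries $(1-\lambda_p)u_p^c$, whose signs are those of $s_p-\alpha$. So $T$ is pooled, and the induction is complete. ∎

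### A.2 Proof of Theorem 4.2

**Part a): EM along the ray.** Let $P_r$ be the orthogonal projection onto $V_r\cap V_{r-1}^\perp$. For $p\in T_r$, put $\lambda_p=e^{\gamma_r-s_p}$. Define
$$F(\xi)=\sum_r\sum_{p\in T_r}e^{-\langle a_p,\xi\rangle}P_ra_p,$$
and define $F_\lambda$ by inserting the factor $\lambda_p$ in each term.

The component $P_rF$ depends only on $P_1\xi,\dots,P_r\xi$, and its derivative in $P_r\xi$ is negative definite. By induction on $r$, $F$ is injective and a local diffeomorphism.

Choose $\xi^\circ$ level by level. In an interpolating level, require $\langle a_p,\xi^\circ\rangle=0$. In a pooled level, require
$$e^{-\langle a_p,\xi^\circ\rangle}=\frac{\kappa_rc_p}{1-\lambda_p}\qquad(p\in T_r).$$
The right side is positive for $\kappa_r>0$. The single compatibility condition, coming from $\sum c_pa_p\in V_{r-1}$, determines $\kappa_r$ because $\sum c_p\ne0$. Then $F(\xi^\circ)=F_\lambda(\xi^\circ)$. So $\Psi=F^{-1}\circ F_\lambda$ is smooth near its fixed point $\xi^\circ$.

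Take an EM step from $(tv+\xi,\beta)$, with $t$ large and $(\xi,\beta)$ near $(\xi^\circ,\beta^\circ)$. Write $w^+=(t+1)v+\xi^+$. By (2), $q_p=O(e^{-\gamma_1t})$, and pairing (1) with $v$ gives the same bound for $\pi_p^+$. Lemma 3.1 shows that $\xi^+$ is bounded.

Apply $P_r$ to (1) and multiply by $e^{\gamma_r(t+1)}$. Pairs outside $T_r$ either vanish under $P_r$ or have margin greater than $\gamma_r$. Summing over $r$ and inverting $F$ gives, for some $\sigma>0$,
$$\xi^+=\Psi(\xi)+O(e^{-\sigma t}+\|\beta-\beta^\circ\|),\qquad\beta^+=\beta^\circ+O(e^{-\sigma t}).\tag{12}$$

**Part b): Linearization.** Pair $\xi-\xi^\circ$ with the basis of Lemma A.2. This gives coordinates $b$ from the interpolating pairs and $\zeta$ from the pooled differences.

The map $\Psi$ preserves $b$, since $\lambda_p=1$ on interpolating levels. Changing $b$ alone shifts all margins within a level equally, and so multiplies $P_rF$ and $P_rF_\lambda$ by the same scalar. Hence $\Psi(b,\zeta)=(b,\psi(\zeta))$. Let $J=\psi'(0)$.

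The derivative of $\Psi$ at $\xi^\circ$ is block triangular. The eigenvalues of $J$ are those of its pooled diagonal blocks $H^{-1}H_\lambda$, where
$$H=\sum_{p\in T_r}e^{-\langle a_p,\xi^\circ\rangle}(P_ra_p)\otimes(P_ra_p)$$
and $H_\lambda$ includes the factors $\lambda_p$. Both are positive definite on the range of $P_r$.

In the coordinates $\eta_p=\langle a_p,\cdot\rangle$, the form $H-H_\lambda$ is $\kappa_r\sum c_p\eta_p^2$, restricted to $\sum c_p\eta_p=0$. With respect to this form, that hyperplane is the orthogonal complement of the all-ones vector, whose value is $\kappa_r\sum c_p\ne0$. The restriction is therefore nondegenerate, with $\#\{c_p<0\}-\mathbf 1\{\sum c_p<0\}$ negative directions.

Thus the eigenvalues of $J$ are positive and different from one. The number exceeding one is the index of $v$.

**Part c): Index zero.** In this case $\psi$ contracts near zero in a suitable norm. Start at a large time $t_0$, with $(b,\zeta)$ in a small ball and $\|\beta-\beta^\circ\|<e^{-\sigma t_0}$. The errors in (12) have total size $O(e^{-\sigma t_0})$. By induction, $(b,\zeta)$ stays in the region where (12) holds. Since EM does not depend on time, these states form an open set of initializations with $w^t=tv+O(1)$.

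**Part d): Arbitrary index.** Choose $\nu<1$ such that $\nu^2$ exceeds $e^{-\sigma}$ and every eigenvalue of $J$ below one. Consider sequences indexed by $t\ge t_0$ with
$$\|b_t\|,\|\zeta_t\|\le\nu^t,\qquad\|\beta^t-\beta^\circ\|\le\nu^{2t}.$$
They form a compact convex set in the product topology. By (12), an EM step from the $t$-th state has the form $b^+=b_t+R_t^b$ and $\zeta^+=J\zeta_t+R_t$, with remainders $O(\nu^{2t})$.

Split $R_t=R_t^s+R_t^u$ along the contracting and expanding subspaces of $J$. Map the sequence to
$$b_t'=-\sum_{\tau\ge t}R_\tau^b,\qquad\zeta_t'=\sum_{t_0\le\tau<t}J^{t-\tau-1}R_\tau^s-\sum_{\tau\ge t}J^{t-\tau-1}R_\tau^u.$$
Let the new expert parameter be $\beta^\circ$ at time $t_0$, and the EM update of the $t$-th state at time $t+1$.

This map is continuous. Its outputs satisfy $b_t',\zeta_t'=O(\nu^{2t})$, and their expert errors are $O(e^{-\sigma t})$, uniformly in $t_0$. For large $t_0$, it therefore maps the set into itself. The Schauder–Tychonoff theorem gives a fixed point, which is the required EM trajectory. ∎

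### A.3 Proofs of Propositions 4.3 and 4.4

**Proposition 4.3, Part 1).** Fix a separating router $\bar v$. By (1),
$$\Phi_t:=\sum_p\langle a_p,\bar v\rangle q_p^t=\sum_p\langle a_p,\bar v\rangle\pi_p^{t+1}.$$
If $\Phi_t$ is small, then $\beta^{t+1}$ is near $\beta^\circ$ and each $\pi_{iz_i}^{t+1}$ is near one. By (2), $q_p\le e^{-s_p(\beta)}\pi_p/\pi_{iz_i}$. Thus $\Phi_{t+1}\le\theta\Phi_t$ for a fixed $\theta<1$, and induction applies.

**Part 2).** For small $\rho$ and large $\tau$, every cost is at least $c_0\tau^2$ on the ball $\|\beta-\tau\beta^*\|\le\rho\tau$. The vector $B(q)/\tau$ is the weighted least-squares fit to $y/\tau$. For large $\tau$, it lies within $\rho$ of $\beta^*$ whenever $\Phi$ is below a threshold independent of $\tau$. Since $\Phi_0=O(e^{-c_0\tau^2})$, the preceding induction applies.

**Part 3).** For almost all inputs, any $d$ of them are independent and $A_2$ holds at every separable partition (Appendix B). Weighted least-squares fits are bounded, as in Lemma 3.1, so the likelihood ratios are bounded above and below. If their logarithms also stay away from zero, then
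$$|q_{i1}-\pi_{i1}|\asymp\min(\pi_{i1},\pi_{i2})=:\mu_i.$$
By (1), the router update improves the EM surrogate by $\sum_i\mathrm{KL}(\pi_i^+\|\pi_i)$. Since $\mathcal L$ is bounded below, $\pi^+-\pi\to0$. Therefore $g^t:=\sum_i(q_{i1}-\pi_{i1})x_i\to0$.

Take a subsequence on which $\|w^t\|\to\infty$ and the direction converges. Inputs not orthogonal to the limiting direction have $\mu_i\to0$. The remaining inputs are independent, so $g^t\to0$ forces their $\mu_i$ to vanish too. Hence $M_t=\sum_i\mu_i$ has liminf zero.

Lemma A.1, applied to the current partition, gives $\|g^t\|\ge c_0M_t$ whenever $M_t\le\delta_0$, for a small fixed $\delta_0$. So $M_t$ eventually avoids $[\delta_0/2,\delta_0]$. Its increments tend to zero, so it eventually stays below $\delta_0/2$, and then it tends to zero. Since $\pi^+-\pi\to0$, the partition stabilizes. ∎

**Proposition 4.4.** With step size $\eta$ and $u_p=e^{-\langle a_p,w^t\rangle}$, the update is
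$$w^{t+1}-w^t=\sum_pg_p^tu_pa_p,\qquad g_p^t\to\eta(1-e^{-s_p})>0.$$
By the KKT conditions, $\hat w=\sum\mu_pa_p$, where $\mu\ge0$ is supported on margins equal to one. Put $r_t=w^t-\hat w\log t$ and $b_p=\langle a_p,r_t\rangle$. Eventually $\|w^{t+1}-w^t\|^2\le\sum g_p^tu_p$, so
$$\|r_{t+1}\|^2-\|r_t\|^2\le2\sum_p\Big[g_p^t\,t^{-\langle a_p,\hat w\rangle}(b_p+1)e^{-b_p}-\mu_pb_p\log(1+1/t)\Big]+O(t^{-2}).$$
Each bracket is at most $C/t$, uniformly in $b_p$. For $\mu_p=0$, this follows from $(b+1)e^{-b}\le1$. For $\mu_p>0$, the exponential term dominates the linear one as $b_p\to-\infty$. Summing gives $\|r_t\|^2=O(\log t)$.

Finally, $U=\sum u_p\asymp N^t$ satisfies $U^+\ge U(1-CU)$. Thus $1/U$ grows at most linearly. ∎

## B Linear Experts and SymMoLinE

**Proof of Theorem 5.1.** There are finitely many partitions, so fix one. Assumption $A_1$ holds almost everywhere because the relevant Gram matrices are invertible.

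**Part a): Assumption $A_2$.** The parametric transversality theorem [GP74] states that if a smooth map of $(x,v)$ is transverse to a submanifold, then so is its restriction to almost every fixed $x$. Apply it to
$$(x,v)\longmapsto\big(x_i^\top(v_{z_i}-v_j)\big)_{i,\ j\ne z_i},$$
on routers with affinely independent columns. This map is a submersion, since its derivative in $x$ is onto.

For each partition of the pairs into blocks, let $\Lambda$ be the space of vectors that are constant on each block. For almost every $x$, the margin map is transverse to all these finitely many spaces. Given a separating $v$, which has affinely independent columns, take its sets of equal margins as the blocks. A vector $c$ as in $A_2$ is orthogonal both to $\Lambda$ and to the range of the margin map. Transversality forces $c=0$.

**Part b): Assumption $A_3$.** For fixed inputs, the costs are polynomials in $y$. It suffices to prove that they are linearly independent over $\mathbb R$. Each of the countably many nontrivial $K$-linear combinations then vanishes only on a null set.

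For SymMoLinE, let $\tilde y_i=\pm y_i$ according to $z_i$, and let $H$ be the least-squares hat matrix. Then $s_i=2\tilde y_i(H\tilde y)_i$. The monomial $\tilde y_i^2$ occurs only in $s_i$, with coefficient $2H_{ii}>0$. This proves independence.

For $k$ linear experts, write $y_i=x_i^\top\beta_l+r_i$ on cell $l$. The fitted vectors and the residuals are free coordinates, subject only to $\sum_{z_i=l}r_ix_i=0$ for each $l$. For $z_i=l$,
$$s_{ij}=\tfrac12\big(x_i^\top(\beta_l-\beta_j)\big)^2+r_ix_i^\top(\beta_l-\beta_j).$$
Suppose $\sum b_{ij}s_{ij}\equiv0$. For $j\ne l$, the terms bilinear in $\beta_j$ and the residuals of cell $l$ give
$$\sum_{z_i=l}b_{ij}r_ix_i=0\quad\text{whenever}\quad\sum_{z_i=l}r_ix_i=0.$$
Any $d+1$ generic inputs have a unique relation up to scale, and all its coefficients are nonzero. Hence $b_{ij}$ equals a constant $\bar b_{lj}$ on cell $l$.

The terms bilinear in $\beta_l$ and $\beta_j$ now give $\bar b_{lj}\Sigma_l+\bar b_{jl}\Sigma_j=0$, where $\Sigma_l=\sum_{z_i=l}x_ix_i^\top$. For $d\ge2$, these matrices are almost never proportional. Thus $b=0$.

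**Part c): Comparison with maximum margin.** Suppose a balanced $v$ is parallel to $\hat w$. Its first level is a single pair $p$, so $\hat w$ has one active constraint and $v$ is a multiple of $a_p$. The columns of $a_p$ are collinear, which contradicts full rank when $k\ge3$.

For $k=2$, consider the second level, which exists because $d\ge2$. If it interpolates a pair $p'$, then $s_{p'}/s_p=\langle a_{p'},a_p\rangle/\|a_p\|^2\in K$, contradicting $A_3$. If it is pooled, then $x_i^\top(x_{i'}\pm x_{i''})=0$ for three distinct samples, which is a null event. ∎

**Full rank for Gaussian inputs.** Let $w^*\in W$ have affinely independent columns. An infinite sequence of independent standard Gaussian inputs is almost surely dense. Suppose the partition induced by $w^*$ fails to be full rank for infinitely many $n$. Compactness gives a unit router $v$ with affinely dependent columns and nonnegative margins on all inputs.

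Any two cells of $w^*$ share a facet, on which the corresponding margin of $v$ must vanish. So $v_l-v_j=b_{lj}(w_l^*-w_j^*)$ for some scalars $b_{lj}$. Summing around triangles and using affine independence shows that all these scalars agree. Hence $v$ is a nonzero multiple of $w^*$, a contradiction. ∎
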